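# Shortest Paths, Time Reversal and the Legendre Transform

Claude

*Autonomous unpublished manuscript*

We show that the value of an optimal stopping game is a shortest path between the obstacles even when the underlying process is not reversible. The setting is a pair of Feller processes in duality with bounded expected lifetimes (this includes every discounted Lévy process) and continuous obstacles vanishing at infinity. We construct a convex energy, independent of the obstacles, which is minimised by the value of every game (uniquely so if the process is discounted and the minimum is finite). The energy is a quadratic form only when the process is symmetric with respect to the duality measure, and it is then the Dirichlet form. Its Legendre transform is exactly the energy of the time-reversed process. This yields a sharp Cauchy-Schwarz inequality for the generator that needs no sector condition.

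*Mathematics Subject Classification 2020.* Primary 60G40, 60J45, 49N15. Secondary 31C25, 46B70, 60G51, 91A15.

*Key words and phrases:* Optimal stopping game, shortest path between obstacles, Legendre transform, time reversal, non-reversible Markov process, Lévy process, Dirichlet principle, sector condition.

## 1. Introduction

The aim of this paper is to attach to a Markov process a notion of *length* for which the values of optimal stopping games are *shortest paths*, and to show that the *Legendre transform* acts on such lengths by *reversing time*.

In an optimal stopping game two players observe a Markov process $X$. The maximiser receives $G(X_\tau)$ if she stops first at time $\tau$, and $H(X_\sigma)$ if the minimiser stops first at time $\sigma$, where $G\le H$. The value $V$ of the game lies between $G$ and $H$, and under general conditions it is attained at a Nash equilibrium [6]. Peskir [16] expressed $V$ by a Legendre transform when $X$ is Brownian motion in an interval, and proved that the graph of $V$ is the shortest path between the graphs of $G$ and $H$. He treated one-dimensional diffusions by a change of variables, and left the geodesics of other processes, Lévy processes in particular, for separate study.

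For such a process it is not clear that there is anything to be minimised. This leads to the question studied here. *Is there a functional, depending on $X$ but not on the obstacles, which the value of every game minimises among all functions between the obstacles?*

When $X$ is symmetric the Dirichlet form is such a functional. Indeed, $V$ solves a variational inequality [19], and a symmetric variational inequality is a minimisation problem. The variational inequality persists for non-symmetric forms satisfying a sector condition (see [12] and [15]), but the minimisation of the form does not. Already for a chain moving one way around three states no non-zero quadratic form will do (Remark 3.3).

The variational principles known to us in the non-reversible case are of another kind. The Dirichlet principle of Gaudillière and Landim [8] (see [14] for diffusions) gives the capacity between two sets as an inf-sup. Its inner problem depends in general on the sets, and its minimiser is the average of the equilibrium potentials of the process and of its reversal. The anti-self-dual Lagrangians of Ghoussoub [9] turn a non-symmetric equation into a minimisation problem, but the functional is built from the data of that equation.

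To describe our answer, let $-A$ be the generator of $X$, and let $\hat X$ be the time reversal of $X$ with respect to a measure $m$. We assume that both processes are Feller with bounded expected lifetimes, and that the obstacles and the functions $F$ below are continuous and vanish at infinity. Define the *total curvature* of $F$ by $\kappa(F)=\int|AF|\,dm$, understood in the relaxed sense of (4.1), and its *energy* by

$$\mathcal J(F)=2\int_0^\infty \inf\big\{\kappa(W):|W-F|\le\varepsilon\big\}\,d\varepsilon . \tag{1.1}$$

The idea is to place a string in a tube around $F$, widen the tube until the string is flat, and add up the force that the string exerts on the walls. The functional $\mathcal J$ is convex and homogeneous of degree two. We show that

$$\mathcal J(V)=\min_{G\le F\le H}\mathcal J(F) \tag{1.2}$$

for all obstacles, and that the energy $\hat{\mathcal J}$ of $\hat X$ is given by the *duality* relation

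$$\hat{\mathcal J}(F)=\sup_u\Big[\,2\int F\,Au\,dm-\mathcal J(u)\Big]. \tag{1.3}$$

Thus $\sqrt{\mathcal J}$ and $\sqrt{\hat{\mathcal J}}$ are exactly dual norms for the bilinear form of the generator, whether or not a sector condition holds.

Section 2 collects the facts about games that we need. In Section 3 we characterise all lower semicontinuous functionals with the property (1.2), and show that the Legendre transform sends those of $X$ to those of $\hat X$. In Section 4 we prove (1.2). The minimiser is unique if the process is discounted and the minimum is finite, and without these two conditions we construct a related norm whose only minimiser is $V$. In Section 5 we prove (1.3). Both (1.2) and (1.3) are obtained for a family of energies indexed by Young functions. In Section 6 we show that $\mathcal J$ is the Dirichlet form when $X$ is $m$-symmetric, and is not a quadratic form otherwise.

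Several ingredients have earlier sources. The penalisation in Section 2 is classical (see [18]). The least curvature property of $V$ is close to Bismut's construction of the value from a smallest pair of supermartingales [2], and our uniqueness argument uses the $L^1$ inequality of Kato type found in [4]. The integrand in (1.1) is the $E$-functional of interpolation theory [1, Chapter 7]. The link between that theory and the many functionals minimised by a taut string is due to Kruglyak and Setterqvist [13] (see also [11]). In the symmetric case (1.1) is akin to the energy identity for the total variation flow and other one-homogeneous gradient flows (see [3] and [5]). To our knowledge the energy (1.1) of a non-reversible process and the relation (1.3) are new.

## 2. Optimal stopping games

In this section we fix the setting and recall how the value of a game is approximated.

1. Let $E$ be a locally compact Hausdorff space with a countable base, and let $m$ be a Radon measure on $E$ with full support. We write $C_0$ for the continuous functions vanishing at infinity, with the supremum norm $\|\cdot\|$. We write $C_c$ for those with compact support, and $C_c^+$ for the non-negative ones among them. We set $\langle f,g\rangle=\int fg\,dm$ and denote the norm of $L^p(m)$ by $\|\cdot\|_p$.

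A *Feller process* is a right-continuous strong Markov process with lifetime $\zeta$ whose semigroup $P_tf(x)=\mathsf E_xf(X_t)$ is strongly continuous on $C_0$ (see [10]). All functions vanish at the cemetery. *Throughout the paper* $X$ and $\hat X$ are Feller processes such that

$$\langle P_tf,g\rangle=\langle f,\hat P_tg\rangle\quad\text{for all } t\ge0 \text{ and measurable } f,g\ge0, \tag{2.1}$$

$$T:=\sup_{x\in E}\,\max\big(\mathsf E_x\zeta,\hat{\mathsf E}_x\zeta\big)<\infty . \tag{2.2}$$

A hat always marks an object belonging to $\hat X$. The hypotheses are symmetric in the two processes, so every result applies to both.

If (2.1) holds, then (2.2) can be arranged by killing both processes at a rate $\lambda>0$, which amounts to discounting. In this way every Lévy process in $\mathbb R^d$ is covered, with $m$ the Lebesgue measure and $\hat X$ having the increments of $-X$. Brownian motion killed on leaving $(0,1)$ is covered without discounting. This is the setting of [16] once an affine function is subtracted from the obstacles.

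2. Let $-A$ be the generator of $X$ on $C_0$, with domain $D(A)$, and let $U_\alpha=\int_0^\infty e^{-\alpha t}P_t\,dt$. Since $P_{2T}1\le1/2$, the semigroup decays exponentially, and $U:=U_0$ is a bounded inverse of $A$. From (2.1), (2.2) and Jensen's inequality we have

$$\|\alpha U_\alpha f\|_1\le\|f\|_1,\qquad \|Uf\|_1\le\langle|f|,\hat U1\rangle\le T\|f\|_1,\qquad \alpha U_\alpha1\le1-e^{-\alpha T}. \tag{2.3}$$

Set $\mathcal C=C_0\cap L^1(m)$ and $\mathcal D=U\mathcal C$. Then $\mathcal D\subseteq\mathcal C$, and $\mathcal D$ is dense in $C_0$.

For $q\in C_c^+$ and $f\in C_0$ the Feynman-Kac formula (see [17, Section III.19]) states that

$$U^qf(x)=\mathsf E_x\int_0^\zeta e^{-\int_0^tq(X_s)\,ds}f(X_t)\,dt \tag{2.4}$$

is the unique $u\in D(A)$ with $Au+qu=f$. For $F\in C_0$ put $R_qF=U^q(qF)$. This is the expected payoff $F$ when the process is stopped at rate $q$. The function $v=R_qF$ is characterised by

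$$Av=q(F-v), \tag{2.5}$$

and so belongs to $\mathcal D$. Fix $q_k\in C_c^+$ such that on each compact set $q_k=k$ for all large $k$. By (2.4) and the right-continuity of paths,

$$\|R_{q_k}F\|\le\|F\|\quad\&\quad R_{q_k}F\to F\ \text{ pointwise as } k\to\infty . \tag{2.6}$$

3. Let $G\le H$ belong to $C_0$, and let $\varepsilon\ge0$. We consider the game with obstacles $G-\varepsilon$ and $H+\varepsilon$, whose payoff is

$$\mathsf M_x(\tau,\sigma)=\mathsf E_x\big[(G(X_\tau)-\varepsilon)\,I(\tau<\sigma,\,\tau<\zeta)+(H(X_\sigma)+\varepsilon)\,I(\sigma\le\tau,\,\sigma<\zeta)\big]. \tag{2.7}$$

Its lower value is $\sup_\tau\inf_\sigma\mathsf M_x(\tau,\sigma)$ and its upper value is $\inf_\sigma\sup_\tau\mathsf M_x(\tau,\sigma)$, where $\tau$ and $\sigma$ are stopping times.

**Lemma 2.1.** *Let $\eta\ge0$ and $v\in D(A)$ satisfy $G-\varepsilon-\eta\le v\le H+\varepsilon+\eta$. Suppose that $Av\le0$ on $\{v>G-\varepsilon\}$ and $Av\ge0$ on $\{v<H+\varepsilon\}$. Then the lower and upper values both lie between $v-\eta$ and $v+\eta$.*

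**Proof.** Let $\tau_*$ be the first entry time into the closed set $\{v\le G-\varepsilon\}$. For any $\sigma$ put $\rho=\tau_*\wedge\sigma\wedge\zeta$. Dynkin's formula gives

$$v(x)=\mathsf E_xv(X_\rho)+\mathsf E_x\int_0^\rho Av(X_t)\,dt\le\mathsf E_xv(X_\rho)\le\mathsf M_x(\tau_*,\sigma)+\eta .$$

In the same way $v(x)\ge\mathsf M_x(\tau,\sigma_*)-\eta$ for all $\tau$, where $\sigma_*$ is the first entry time into $\{v\ge H+\varepsilon\}$. Since the lower value does not exceed the upper value, the claim follows. $\square$

**Lemma 2.2.** *For every $n\ge1$ there is a unique $v=v_n^\varepsilon\in D(A)$ such that*

$$Av=n(G-\varepsilon-v)^+-n(v-H-\varepsilon)^+ . \tag{2.8}$$

*The game* (2.7) *has a value $V_\varepsilon\in C_0$, and $v_n^\varepsilon\to V_\varepsilon$ uniformly as $n\to\infty$. Moreover*

$$G-\varepsilon\le V_\varepsilon\le H+\varepsilon\quad\&\quad\|V_\varepsilon-V_\delta\|\le|\varepsilon-\delta| \tag{2.9}$$

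*for all $\varepsilon,\delta\ge0$.*

**Proof.** Put $\Pi_\varepsilon v=(v\vee(G-\varepsilon))\wedge(H+\varepsilon)$. This maps $C_0$ into itself, and (2.8) is equivalent to $v=nU_n\Pi_\varepsilon v$. By (2.3),

$$\|nU_n\Pi_\varepsilon v-nU_n\Pi_\delta w\|\le(1-e^{-nT})\max\big(\|v-w\|,|\varepsilon-\delta|\big).$$

Hence the fixed point exists, is unique, and satisfies $\|v_n^\varepsilon-v_n^\delta\|\le|\varepsilon-\delta|$. The fixed point equation also gives $nU_nG-\varepsilon\le v_n^\varepsilon\le nU_nH+\varepsilon$. Lemma 2.1 therefore applies to $v_n^\varepsilon$ with $\eta=\max(\|nU_nG-G\|,\|nU_nH-H\|)$. This tends to zero as $n\to\infty$, and all claims follow. $\square$

We write $V=V_0$ for the value of the game with obstacles $G$ and $H$. Note that for $\varepsilon>0$ the function $g=Av_n^\varepsilon$ satisfies

$$g\in C_c,\qquad\{g>0\}=\{v_n^\varepsilon<G-\varepsilon\},\qquad\{g<0\}=\{v_n^\varepsilon>H+\varepsilon\}. \tag{2.10}$$

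## 3. Legendre transform

1. Let $J:C_0\to[0,\infty]$ be lower semicontinuous with $J(0)=0$. We call $J$ a *length for $X$* if

$$J(V)\le J(F)\quad\text{whenever } G\le F\le H \text{ in } C_0, \tag{3.1}$$

where $V$ is the value of the game with obstacles $G$ and $H$. In this language [16, Theorem 5.1] says that the arc length of the graph, less one, is a length for Brownian motion in $(0,1)$. Although $V$ depends non-linearly on the obstacles, lengths can be recognised by means of linear operators.

**Theorem 3.1.** *A lower semicontinuous $J:C_0\to[0,\infty]$ with $J(0)=0$ is a length for $X$ if and only if*

$$J(R_qF)\le J(F) \tag{3.2}$$

*for all $F\in C_0$ and $q\in C_c^+$.*

**Proof.** Let $J$ be a length and let $v=R_qF$. By (2.5) and Lemma 2.1 with $\varepsilon=\eta=0$, the function $v$ is the value of the game with obstacles $F\wedge v$ and $F\vee v$. Since $F$ lies between them, (3.2) holds.

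Conversely, assume (3.2) and let $G\le F\le H$. Take $\varepsilon>0$ and put $v=v_n^\varepsilon$ and $g=Av$. By (2.10) we have $F-v>\varepsilon$ on $\{g>0\}$ and $F-v<-\varepsilon$ on $\{g<0\}$. Hence $q=|g|/(|F-v|\vee\varepsilon)$ belongs to $C_c^+$ and $g=q(F-v)$. This means that $v=R_qF$, so that $J(v_n^\varepsilon)\le J(F)$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ we obtain (3.1) from Lemma 2.2. $\square$

2. We define the *Legendre transform* of a length $J$ for $X$ through the pairing $\langle Au,F\rangle$, that is,

$$J^*(F)=\sup_{f\in\mathcal C}\big[\langle f,F\rangle-J(Uf)\big] \tag{3.3}$$

for $F\in C_0$. The transform of a length for $\hat X$ is defined with $\hat U$ in place of $U$. A functional on $C_0$ will be called *closed convex* if it is a supremum of functionals $F\mapsto\langle h,F\rangle-c$ with $h\in\mathcal C$ and $c\in\mathbb R$.

**Theorem 3.2.** *If $J$ is a length for $X$, then $J^*$ is a length for $\hat X$, and $J^{**}$ is the largest closed convex functional below $J$. In particular, the Legendre transform is a bijection between the closed convex lengths for $X$ and those for $\hat X$.*

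**Proof.** Clearly $J^*$ is closed convex and non-negative with $J^*(0)=0$. Fix $q\in C_c^+$, $F\in C_0$ and $f\in\mathcal C$. Put $u=Uf$, $u'=R_qu$, $f'=Au'$ and $F'=\hat R_qF$. By (2.5) we have $f'=q(u-u')$ and $F'=\hat U(q(F-F'))$. Hence

$$\langle f-f',F'\rangle=\langle u-u',q(F-F')\rangle=\langle f',F-F'\rangle ,$$

which says that $\langle f,F'\rangle=\langle f',F\rangle$. Using (3.2) we get

$$\langle f,F'\rangle-J(Uf)\le\langle f',F\rangle-J(Uf')\le J^*(F).$$

Thus $J^*(\hat R_qF)\le J^*(F)$, and $J^*$ is a length for $\hat X$ by Theorem 3.1.

Next, for $h\in\mathcal C$ we have

$$J^*(\hat Uh)=\sup_{u\in\mathcal D}\big[\langle h,u\rangle-J(u)\big]=\sup_{F\in C_0}\big[\langle h,F\rangle-J(F)\big],$$

where the second equality follows on taking $u=R_{q_k}F$ and using (2.6) and (3.2). So $J^*(\hat Uh)$ is the infimum of the numbers $c$ with $\langle h,\cdot\,\rangle-c\le J$. This identifies $J^{**}$ as claimed. The last assertion follows by applying the result to both $X$ and $\hat X$. $\square$

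**Remark 3.3.** Quadratic lengths need not exist. Let $E=\mathbb Z/3\mathbb Z$ with the counting measure, and let $Au(x)=(1+\lambda)u(x)-u(x+1)$ with $\lambda>0$. Suppose that $u\mapsto\langle Qu,u\rangle$ is a length, where $Q$ is a symmetric matrix. If $Au(x)=0$, then $u$ is the value for the obstacles $u\pm1_{\{x\}}$ by Lemma 2.1, and so $Qu(x)=0$. Hence row $x$ of $Q$ is a multiple $d_x$ of row $x$ of $A$. Then $-d_x=Q_{x,x+1}=Q_{x+1,x}=0$, so that $Q=0$.

## 4. Shortest path

1. For $\alpha>0$ put $A_\alpha F=\alpha(F-\alpha U_\alpha F)$, so that $UA_\alpha=A_\alpha U=\alpha U_\alpha$. The *total curvature* of $F\in C_0$ is

$$\kappa(F)=\sup_{\alpha>0}\|A_\alpha F\|_1\in[0,\infty]. \tag{4.1}$$

It is a seminorm (possibly infinite), and it is lower semicontinuous by Fatou's lemma. Since $\alpha U_\alpha F\to F$ uniformly as $\alpha\to\infty$, we see from (2.3) and Fatou's lemma that

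$$\kappa(Uf)=\|f\|_1\ \text{ for } f\in\mathcal C\quad\&\quad\|F\|_1\le T\kappa(F)\ \text{ for } F\in C_0. \tag{4.2}$$

Letting $\alpha\to\infty$ in $\langle\alpha U_\alpha F,h\rangle=\langle A_\alpha F,\hat Uh\rangle$ we also get

$$\langle F,h\rangle\le\kappa(F)\quad\text{for } h\in\mathcal C \text{ with } \|\hat Uh\|\le1. \tag{4.3}$$

The next result is a duality of Fenchel's type for two graphs of arbitrary shape (compare [16, Remark 4.3]).

**Theorem 4.1.** *Let $G\le H$ belong to $C_0$ and let $\varepsilon>0$. Then $\kappa(V_\varepsilon)$ is finite and*

$$\begin{aligned}\kappa(V_\varepsilon)&=\min\big\{\kappa(W):W\in C_0,\ G-\varepsilon\le W\le H+\varepsilon\big\}\\&=\sup\big\{\langle G,h^+\rangle-\langle H,h^-\rangle-\varepsilon\|h\|_1:h\in C_c,\ \|\hat Uh\|\le1\big\}.\end{aligned} \tag{4.4}$$

**Proof.** Denote the supremum by $\Sigma$. For admissible $W$ and $h$ the expression under the supremum is at most $\langle W,h\rangle$. Hence $\Sigma\le\kappa(W)$ by (4.3). Since $\mathcal D$ is dense, some admissible $W$ has finite curvature. As $V_\varepsilon$ is admissible, it remains to show that $\kappa(V_\varepsilon)\le\Sigma$.

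Put $v=v_n^\varepsilon$ and $g=Av$, and for $k\ge1$ let

$$z_k(x)=\hat U^{k|g|}(kg)(x)=\hat{\mathsf E}_x\int_0^\zeta k\,g(\hat X_t)\,e^{-k\int_0^t|g(\hat X_s)|\,ds}\,dt .$$

Then $|z_k|\le1$. If $g(x)\ne0$, then almost surely $g(\hat X_t)$ keeps the sign of $g(x)$ during some initial interval of time. Hence $z_k(x)\to\operatorname{sign}g(x)$ as $k\to\infty$.

The function $h_k=\hat Az_k=k(g-|g|z_k)$ belongs to $C_c$, and $\|\hat Uh_k\|=\|z_k\|\le1$. It can be positive only where $g>0$, and negative only where $g<0$. By (2.10) it follows that

$$\Sigma\ge\langle G-\varepsilon,h_k^+\rangle-\langle H+\varepsilon,h_k^-\rangle\ge\langle v,h_k\rangle=\langle Ug,h_k\rangle=\langle g,z_k\rangle .$$

Letting $k\to\infty$ gives $\Sigma\ge\|g\|_1=\kappa(v_n^\varepsilon)$. Letting $n\to\infty$ gives $\Sigma\ge\kappa(V_\varepsilon)$ by lower semicontinuity. $\square$

2. For $F\in C_0$ and $\varepsilon\ge0$ set

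$$\kappa_\varepsilon(F)=\inf\big\{\kappa(W):W\in C_0,\ \|W-F\|\le\varepsilon\big\}. \tag{4.5}$$

Let $S_\varepsilon F$ denote the value $V_\varepsilon$ in the case $G=H=F$. This is the string pulled taut in the tube of radius $\varepsilon$ around $F$. By (2.9) and Theorem 4.1,

$$S_0F=F,\qquad\kappa(S_\varepsilon F)=\kappa_\varepsilon(F),\qquad\|S_\varepsilon F-S_\delta F\|\le|\varepsilon-\delta|, \tag{4.6}$$

and for $\varepsilon>0$,

$$\kappa_\varepsilon(F)=\sup\big\{\langle F,h\rangle-\varepsilon\|h\|_1:h\in C_c,\ \|\hat Uh\|\le1\big\}<\infty . \tag{4.7}$$

In particular $\kappa_\varepsilon$ is convex and lower semicontinuous. The function $\varepsilon\mapsto\kappa_\varepsilon(F)$ is decreasing and vanishes for $\varepsilon\ge\|F\|$. It tends to $\kappa(F)$ as $\varepsilon\downarrow0$, by (4.6) and the lower semicontinuity of $\kappa$.

By a *Young function* we mean $\Phi(a)=\int_0^a\varphi(s)\,ds$, where $\varphi$ is an increasing homeomorphism of $[0,\infty)$. Its Legendre transform is the Young function $\Phi^*(a)=\int_0^a\varphi^{-1}(t)\,dt$. We define

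$$J_\Phi(F)=\int_0^\infty\kappa_\varepsilon(F)\,d\varphi(\varepsilon). \tag{4.8}$$

This functional is convex and lower semicontinuous. It is at most $\kappa(F)\,\varphi(\|F\|)$, and hence finite on $\mathcal D$.

The *energy* $\mathcal J$ of (1.1) is the case $\Phi(a)=a^2$. A change of variable gives $\mathcal J(cF)=c^2\mathcal J(F)$. By (4.2) we have $T\kappa_\varepsilon(F)\ge\int(|F|-\varepsilon)^+dm$, so that

$$\|F\|_2^2\le T\,\mathcal J(F). \tag{4.9}$$

Thus $\sqrt{\mathcal J}$ is a norm on the space where it is finite.

**Theorem 4.2 (Shortest path).** *Assume* (2.1) *and* (2.2). *Let $G\le F\le H$ belong to $C_0$, let $V$ be the value of the game with obstacles $G$ and $H$, and let $\Phi$ be a Young function.*

(i) *We have $J_\Phi(V)\le J_\Phi(F)$. Thus $J_\Phi$ is a length for $X$.*

(ii) *If $\hat P_t1\le e^{-\lambda t}$ for some $\lambda>0$ and all $t\ge0$, as happens under discounting, then*

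$$J_\Phi(F)\ge J_\Phi(V)+2\lambda\int\Phi\big(\tfrac12|F-V|\big)\,dm . \tag{4.10}$$

*In this case $V$ is the only minimiser of $J_\Phi$ between $G$ and $H$, provided that the minimum is finite.*

(iii) *There is a continuous norm $N$ on $C_0$, independent of $G$ and $H$, such that $N(V)<N(F)$ unless $F=V$.*

**Proof.** (i) For $\varepsilon>0$ we have $\|V_\varepsilon-V\|\le\varepsilon$, and $S_\varepsilon F$ lies between $G-\varepsilon$ and $H+\varepsilon$. Hence Theorem 4.1 gives

$$\kappa_\varepsilon(V)\le\kappa(V_\varepsilon)\le\kappa(S_\varepsilon F)=\kappa_\varepsilon(F).$$

It remains to integrate with respect to $d\varphi(\varepsilon)$.

For (ii) and (iii) we need this inequality with a remainder. Let $(e,c)=(1,\lambda)$ in case (ii), and let $(e,c)=(\hat U1,1)$ in case (iii). Then $\hat A_\alpha e\ge\alpha\lambda/(\alpha+\lambda)$ in the first case, and $\hat A_\alpha e=\alpha\hat U_\alpha1$ in the second. In both cases

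$$\hat A_\alpha e\ge0\quad\&\quad\liminf_{\alpha\to\infty}\hat A_\alpha e\ge c . \tag{4.11}$$

Put $\kappa^e(W)=\sup_\alpha\|eA_\alpha W\|_1$, which is again lower semicontinuous, and define $\kappa^e_\varepsilon$ from it as in (4.5).

Let $\varepsilon>0$, and let $W\in C_0$ satisfy $\|W-F\|\le\varepsilon$ and $\kappa^e(W)<\infty$. The second inequality in (2.3), applied to $A_\alpha W$, shows that $\alpha U_\alpha W$ is bounded in $L^1(m)$. Hence $W\in L^1(m)$. Put $v=v_n^\varepsilon$, $g=Av$, $w=W-v$ and $s=\operatorname{sign}w$. Then $sg=|g|$ by (2.10). Since $U_\alpha$ is a positive operator, $sA_\alpha w\ge A_\alpha|w|$ pointwise. Therefore

$$\kappa^e(W)\ge\langle es,A_\alpha W\rangle\ge\langle es,\alpha U_\alpha g\rangle+\langle|w|,\hat A_\alpha e\rangle .$$

As $\alpha\to\infty$ we have $\alpha U_\alpha g\to g$ pointwise, and so also in $L^1(m)$ by (2.3) and Scheffé's lemma. Using (4.11) and Fatou's lemma we obtain

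$$\kappa^e(W)\ge\|eg\|_1+c\,\|W-v\|_1\ge\kappa^e(v)+c\,\|W-v\|_1 .$$

The last step holds because $\|e\,\alpha U_\alpha g\|_1\le\langle|g|,\alpha\hat U_\alpha e\rangle\le\|eg\|_1$ by (4.11). Letting $n\to\infty$ we may replace $v$ by $V_\varepsilon$ on the right-hand side. Now $\kappa^e(V_\varepsilon)\ge\kappa^e_\varepsilon(V)$ and $|W-V_\varepsilon|\ge|F-V|-2\varepsilon$. Taking the infimum over $W$ we conclude that

$$\kappa^e_\varepsilon(F)\ge\kappa^e_\varepsilon(V)+c\int\big(|F-V|-2\varepsilon\big)^+dm . \tag{4.12}$$

(ii) Integrate (4.12) with respect to $d\varphi(\varepsilon)$ and use $\int_0^\infty(a-2\varepsilon)^+d\varphi(\varepsilon)=2\Phi(a/2)$. This gives (4.10). Uniqueness follows since $m$ has full support.

(iii) Define

$$K_t(F)=\inf_{W\in C_0}\big[\|F-W\|+t\kappa^e(W)\big]=\inf_{\varepsilon>0}\big[\varepsilon+t\kappa^e_\varepsilon(F)\big]\quad\&\quad N(F)=\int_0^1K_t(F)\,dt .$$

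These are seminorms bounded by $\|F\|$, and $K_t(F)\ge K_t(V)$ by (4.12). Since $\kappa^e$ is finite on the dense set $\mathcal D$, we have $K_t(F)\to0$ as $t\downarrow0$.

If $F\ne V$, choose $\delta>0$ such that $d:=\int(|F-V|-2\delta)^+dm>0$. For small $t$ we have $K_t(F)<\delta$, so only $\varepsilon<\delta$ matter in the infimum. Then (4.12) gives $K_t(F)\ge K_t(V)+td$, and hence $N(F)>N(V)$. Finally, the obstacles $F\wedge0$ and $F\vee0$ have value $0$, so $N(F)>0$ for $F\neq0$. Thus $N$ is a norm. $\square$

## 5. Duality principle

By Theorems 3.2 and 4.2 the Legendre transform of $J_\Phi$ is a length for $\hat X$. We now identify it. The infinite-dimensional transform (3.3) reduces to the one-dimensional transform of $\Phi$ together with a reversal of time.

**Theorem 5.1 (Duality principle).** *Assume* (2.1) *and* (2.2). *For every Young function $\Phi$ we have*

$$(J_\Phi)^*=\hat J_{\Phi^*} \tag{5.1}$$

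*on $C_0$.*

**Proof.** Fix $F\in C_0$. Given $0=s_0<s_1<\dots<s_r$, write $t_k=\varphi(s_k)$, $\Delta s_k=s_k-s_{k-1}$ and $\Delta t_k=t_k-t_{k-1}$. The function $s\mapsto\hat\kappa_{\varphi(s)}(F)$ is decreasing, so

$$\hat J_{\Phi^*}(F)=\int_0^\infty\hat\kappa_{\varphi(s)}(F)\,ds=\sup\sum_{k=1}^r\hat\kappa_{t_k}(F)\,\Delta s_k , \tag{5.2}$$

where the supremum is over all such sequences. This holds whether or not the integral is finite.

We first show that $(J_\Phi)^*(F)\le\hat J_{\Phi^*}(F)$. Let $f\in\mathcal C$ and $u=Uf$. We widen the tubes around $u$ and $F$ at the same time, using $X$ for the first and $\hat X$ for the second. Choose the sequence so that $s_r\ge\|u\|$, and put

$$u_k=S_{s_k}u\quad\&\quad F_k=\hat S_{t_k}F .$$

By (4.2) and (4.6) every $u_k$ belongs to $\mathcal C$, and $u_r=0$. For $a\in\mathcal C$ and $b\in C_0$ put $B(a,b)=\langle A_\alpha a,b\rangle=\langle a,\hat A_\alpha b\rangle$. This is bounded both by $\kappa(a)\|b\|$ and by $\|a\|\hat\kappa(b)$. Telescoping and using (4.6) for both processes, we find

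$$\begin{aligned}B(u,F)&=\sum_{k=1}^r\Big[B(u_{k-1},F_{k-1}-F_k)+B(u_{k-1}-u_k,F_k)\Big]\\&\le\sum_{k=1}^r\kappa_{s_{k-1}}(u)\,\Delta t_k+\sum_{k=1}^r\hat\kappa_{t_k}(F)\,\Delta s_k .\end{aligned} \tag{5.3}$$

The last sum is at most $\hat J_{\Phi^*}(F)$ by (5.2). Since $\kappa_s(u)$ decreases from $\|f\|_1$ to zero, the sum before it is at most $J_\Phi(u)+\|f\|_1\max_k\Delta t_k$. Moreover $B(u,F)=\langle f,\alpha\hat U_\alpha F\rangle\to\langle f,F\rangle$ as $\alpha\to\infty$. Refining the sequence we obtain

$$\langle f,F\rangle\le J_\Phi(Uf)+\hat J_{\Phi^*}(F), \tag{5.4}$$

which is the required inequality.

For the reverse inequality take any sequence as above and any $\eta>0$. By (4.7) applied to $\hat X$ there are $h_k\in C_c$ such that

$$\|Uh_k\|\le1\quad\&\quad\langle h_k,F\rangle-t_k\|h_k\|_1\ge\hat\kappa_{t_k}(F)-\eta \tag{5.5}$$

for $1\le k\le r$. Put $f=\sum_kh_k\,\Delta s_k$. Deleting the first $j-1$ terms of this sum changes $Uf$ by at most $s_{j-1}$ in norm. Hence

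$$\kappa_s(Uf)\le\sum_{k\ge j}\|h_k\|_1\,\Delta s_k\quad\text{for } s\ge s_{j-1},$$

and $\kappa_s(Uf)=0$ for $s\ge s_r$. It follows that

$$J_\Phi(Uf)\le\sum_{j=1}^r\Delta t_j\sum_{k\ge j}\|h_k\|_1\,\Delta s_k=\sum_{k=1}^rt_k\|h_k\|_1\,\Delta s_k .$$

Together with (5.5) this gives

$$(J_\Phi)^*(F)\ge\langle f,F\rangle-J_\Phi(Uf)\ge\sum_{k=1}^r\hat\kappa_{t_k}(F)\,\Delta s_k-\eta s_r .$$

Letting $\eta\downarrow0$ and using (5.2) completes the proof. $\square$

**Corollary 5.2.** *For every $F\in C_0$,*

$$\hat{\mathcal J}(F)=\sup_{u\in\mathcal D}\big[2\langle Au,F\rangle-\mathcal J(u)\big]=\sup_{u\in\mathcal D\setminus\{0\}}\frac{\langle Au,F\rangle^2}{\mathcal J(u)} . \tag{5.6}$$

*In particular, if $u\in\mathcal D$ and $\hat{\mathcal J}(F)<\infty$, then*

$$\langle Au,F\rangle^2\le\mathcal J(u)\,\hat{\mathcal J}(F), \tag{5.7}$$

*and for no such $F$ can $\hat{\mathcal J}(F)$ be replaced by a smaller number.*

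**Proof.** Apply (5.1) with $\Phi(a)=\Phi^*(a)=a^2/2$, for which $J_\Phi=\mathcal J/2$. Then optimise over the scalar multiples of $u$. $\square$

**Remark 5.3.** The sector condition asks for an inequality like (5.7), with a constant, in which both energies are replaced by the quadratic form of $A$. It can fail completely. For uniform motion on $\mathbb R$ discounted at rate $\lambda$ we have $Au=\lambda u-u'$ and $\langle Au,u\rangle=\lambda\|u\|_2^2$, which gives no control of the derivative. Inequality (5.7) holds for this process, as it does for every discounted Lévy process. For these processes $\hat{\mathcal J}(F)$ is the energy of $x\mapsto F(-x)$, so the norm $\sqrt{\mathcal J}$ is its own dual up to a reflection of space.

## 6. Dirichlet form

It remains to compare the energy with its classical counterpart. Recall that $X$ is *$m$-symmetric* if $P_t=\hat P_t$ for all $t$. The semigroup then acts on $L^2(m)$ with a self-adjoint generator, again denoted by $-A$. The *Dirichlet form* is $\mathcal E(F)=\|A^{1/2}F\|_2^2$ on the domain of $A^{1/2}$, and we set $\mathcal E(F)=\infty$ elsewhere (see [7]).

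**Theorem 6.1.** *Assume* (2.1) *and* (2.2). *If $X$ is $m$-symmetric, then $\mathcal J=\mathcal E$ on $C_0$. Conversely, if the restriction of $\mathcal J$ to $\mathcal D$ is a quadratic form, then $X$ is $m$-symmetric.*

**Proof.** Let $X$ be $m$-symmetric, so that $\hat{\mathcal J}=\mathcal J$. The operator $U$ is then bounded, self-adjoint and non-negative on $L^2(m)$. Taking $F=u=Uf$ in (5.7) gives $\langle f,Uf\rangle\le\mathcal J(Uf)$ for $f\in\mathcal C$. Inserting this in (5.6) we get, for $g\in\mathcal C$,

$$\mathcal J(Ug)\le\sup_{f\in\mathcal C}\big[2\langle f,Ug\rangle-\langle f,Uf\rangle\big]=\langle g,Ug\rangle .$$

Hence $\mathcal J(Uf)=\langle f,Uf\rangle$ on $\mathcal C$, and (5.6) becomes

$$\mathcal J(F)=\sup_{f\in\mathcal C}\big[2\langle f,F\rangle-\langle f,Uf\rangle\big].$$

If $F\in L^2(m)$, the supremum may be taken over all $f\in L^2(m)$, and it equals $\mathcal E(F)$ by the spectral theorem. If $F\notin L^2(m)$, then $\mathcal J(F)=\infty$ by (4.9). This proves the first claim.

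For the converse let $\mathcal J(u)=Q(u,u)$ on $\mathcal D$, where $Q$ is symmetric and bilinear. Fix $f\in C_c$ and put $u=Uf$. We show that $Q(u,\cdot)$ is given by a measure, determine its mass and its support, and deduce that this measure is $f\,dm$.

For $w\in\mathcal D$ and $t>0$ we have $\kappa_\varepsilon(u+tw)\ge\kappa_{\varepsilon+t\|w\|}(u)$. Integration gives

$$\mathcal J(u+tw)\ge\mathcal J(u)-2t\|w\|\|f\|_1 .$$

Letting $t\downarrow0$, for both $w$ and $-w$, we find $|Q(u,w)|\le\|f\|_1\|w\|$. As $\mathcal D$ is dense in $C_0$, there is a unique finite signed measure $\nu_f$ such that $Q(Uf,w)=\int w\,d\nu_f$ for $w\in\mathcal D$. It is linear in $f$, and its total variation satisfies $\|\nu_f\|\le\|f\|_1$.

Since $Q$ is non-negative, $\mathcal J(w)\ge\mathcal J(u)+2\int(w-u)\,d\nu_f$ for $w\in\mathcal D$. Take $w=R_{q_k}S_\delta u$ with $\delta>0$ and let $k\to\infty$. By (2.6) and (3.2) this yields

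$$\mathcal J(S_\delta u)\ge\mathcal J(u)-2\delta\|\nu_f\| .$$

On the other hand $\kappa_\varepsilon(S_\delta u)\le\kappa(S_{\delta+\varepsilon}u)=\kappa_{\delta+\varepsilon}(u)$ by (4.6), so that

$$\mathcal J(S_\delta u)\le\mathcal J(u)-2\int_0^\delta\kappa_\varepsilon(u)\,d\varepsilon .$$

Thus $\|\nu_f\|\ge\kappa_\delta(u)$. Letting $\delta\downarrow0$ we obtain $\|\nu_f\|=\|f\|_1$.

Now let $f\ge0$, and let $w\in\mathcal D$ be non-negative on $\operatorname{supp}f$. By Lemma 2.1, for $t>0$ the function $u$ is the value for the obstacles $u\wedge(u+tw)$ and $u\vee(u+tw)$. Theorem 4.2 gives $\mathcal J(u+tw)\ge\mathcal J(u)$, and hence $\int w\,d\nu_f\ge0$. By density this inequality extends to all $w\in C_0$ that are strictly positive on the compact set $\operatorname{supp}f$, and then to those that are non-negative there. So $\nu_f$ is a positive measure, carried by $\operatorname{supp}f$, with mass $\|f\|_1$.

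Given $w\in C_0$ and $\eta>0$, use a partition of unity to write $f$ as a finite sum of functions $f_i\in C_c^+$ such that $w$ oscillates by at most $\eta$ on each $\operatorname{supp}f_i$. By the previous paragraph,

$$\Big|\int w\,d\nu_{f_i}-\langle f_i,w\rangle\Big|\le\eta\|f_i\|_1 .$$

Summing over $i$ and letting $\eta\downarrow0$ we see that $d\nu_f=f\,dm$. By linearity this holds for all $f\in C_c$. Consequently

$$\langle f,Ug\rangle=Q(Uf,Ug)=Q(Ug,Uf)=\langle g,Uf\rangle=\langle f,\hat Ug\rangle$$

for $f,g\in C_c$. Hence $U=\hat U$ on $C_0$, so that $A=\hat A$ and $P_t=\hat P_t$. $\square$

**Remark 6.2.** For Brownian motion in $(0,1)$ with the Lebesgue measure, Theorem 6.1 gives $\mathcal J(F)=\frac12\int_0^1(F')^2\,dx$. This is the elastic energy of a string, and by Theorem 4.2 the shortest path of [16] minimises it.

**Remark 6.3.** The simplest non-reversible energy can be written down explicitly. Let $E=\{1,2\}$ with the counting measure. Let $X$ jump from $1$ to $2$ at rate one and be killed from $2$ at rate one. Then $Au=(u_1-u_2,\,u_2)$, $\hat Az=(z_1,\,z_2-z_1)$ and $\kappa(u)=|u_1-u_2|+|u_2|$.

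Write $h=\hat Az$ in (4.7). The function to be maximised over the square $\|z\|\le1$ is linear on each piece cut out by the lines $z_1=0$ and $z_1=z_2$. Its maximum is therefore attained at one of the points $0$, $\pm(1,1)$, $\pm(0,1)$, $\pm(-1,1)$. This gives $\kappa_\varepsilon(u)=\max(0,\,\|u\|-\varepsilon,\,\kappa(u)-3\varepsilon)$, and hence

$$\mathcal J(u)=\|u\|^2+\tfrac12\big(\kappa(u)-\|u\|\big)^2 . \tag{6.1}$$

The energy is piecewise quadratic. Every function between $G=(1,0)$ and $H=(1,1)$ has energy one, so the uniqueness in Theorem 4.2 (ii) can fail without the hypothesis made there. The norm of Theorem 4.2 (iii) still singles out the value $V=(1,0)$.

## References

[1] Bergh, J. *and* Löfström, J. (1976). *Interpolation Spaces: An Introduction.* Springer-Verlag.

[2] Bismut, J. M. (1977). Sur un problème de Dynkin. *Z. Wahrsch. Verw. Gebiete* 39 (31-53).

[3] Bonforte, M. *and* Figalli, A. (2012). Total variation flow and sign fast diffusion in one dimension. *J. Differential Equations* 252 (4455-4480).

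[4] Brezis, H. *and* Strauss, W. A. (1973). Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan* 25 (565-590).

[5] Burger, M., Gilboa, G., Moeller, M., Eckardt, L. *and* Cremers, D. (2016). Spectral decompositions using one-homogeneous functionals. *SIAM J. Imaging Sci.* 9 (1374-1408).

[6] Ekström, E. *and* Peskir, G. (2008). Optimal stopping games for Markov processes. *SIAM J. Control Optim.* 47 (684-702).

[7] Fukushima, M., Oshima, Y. *and* Takeda, M. (2011). *Dirichlet Forms and Symmetric Markov Processes.* De Gruyter.

[8] Gaudillière, A. *and* Landim, C. (2014). A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probab. Theory Related Fields* 158 (55-89).

[9] Ghoussoub, N. (2005). Anti-selfdual Lagrangians: Variational resolutions of non self-adjoint equations and dissipative evolutions. arXiv:math/0503571.

[10] Kallenberg, O. (2002). *Foundations of Modern Probability.* Springer-Verlag.

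[11] Kirisits, C., Scherzer, O. *and* Setterqvist, E. (2018). Invariant $\varphi$-minimal sets and total variation denoising on graphs. arXiv:1807.10514.

[12] Klimsiak, T. (2018). Non-semimartingale solutions of reflected BSDEs and applications to Dynkin games. arXiv:1804.10880.

[13] Kruglyak, N. *and* Setterqvist, E. (2016). Discrete taut strings and real interpolation. *J. Funct. Anal.* 270 (671-704).

[14] Landim, C., Mariani, M. *and* Seo, I. (2017). Dirichlet's and Thomson's principles for non-selfadjoint elliptic operators with application to non-reversible metastable diffusion processes. arXiv:1701.00985.

[15] Ooi, T. *and* Uemura, T. (2023). Dynkin games for Markov processes associated with semi-Dirichlet forms. arXiv:2304.11897.

[16] Peskir, G. (2012). A duality principle for the Legendre transform. *J. Convex Anal.* 19 (609-630).

[17] Rogers, L. C. G. *and* Williams, D. (2000). *Diffusions, Markov Processes and Martingales, Vol. 1.* Cambridge Univ. Press.

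[18] Stettner, Ł. (1982). Zero-sum Markov games with stopping and impulsive strategies. *Appl. Math. Optim.* 9 (1-24).

[19] Zabczyk, J. (1984). Stopping games for symmetric Markov processes. *Probab. Math. Statist.* 4 (185-196).
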